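# Optimal Uniform Rates of Convergence for Tensor Spline Regression Estimators under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a regression function $f$ of Hölder smoothness $p$ on a cube, and a derivative $Kf$ of $f$. We determine the minimax risk for estimating $Kf$ in a weighted $L_\infty$ norm, up to a constant factor, for every sample size, every fixed or random design and every bounded weight. The errors need only have bounded variance. One tensor spline $\hat f$ attains this risk for all $K$ simultaneously. For the ordinary $L_\infty$ norm the risk has an explicit form and is attained by a reweighted least squares spline. In particular, Stone's uniform rate is attainable if and only if the absolutely continuous part of the design distribution has a density bounded away from zero.

## 1. Introduction

Suppose that $n$ independent pairs $(X_i,Y_i)$ are observed, where $X_i$ lies in a $d$-dimensional cube and $E(Y_i\mid X_i)=f(X_i)$. The function $f$ has smoothness $p$, and a derivative $Kf$ of order $m<p$ is to be estimated. We measure the error of an estimate $F$ by $\sup_x w(x)|F(x)-Kf(x)|$. The weight $w$ may be constant, the indicator of a region of interest, or the reciprocal of a local tolerance. We ask how the best possible error depends on the design and on $w$.

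When $w=1$ and the design density is bounded away from zero and infinity, Stone (1982) found the optimal rate $(n^{-1}\log n)^{(p-m)/(2p+d)}$. Koo (1990, Theorem 4(b)) showed that the least squares tensor spline attains it if $p>d/2$ and the response has exponential moments. Huang (2003), Belloni et al. (2015) and Chen and Christensen (2015) relaxed these two assumptions; the last paper needs only a moment of order $2+d/p$. All of them keep the condition on the design. See Peng (2026) for other least squares estimators.

Less is known about uniform loss under irregular designs. On an interval, Gaïffas (2009) treats densities with zeros, and Schmidt-Hieber and Zamolodtchikov (2024) treat Lipschitz functions under doubling densities. Each uses one particular weight, which charges a factor $\log n$ at every point. For a general design, the pointwise theory of Donoho (1994) and a union bound leave a logarithmic gap between the upper and lower bounds. Neither bound is sharp in general, as Example 1 shows.

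This paper closes the gap without any condition on the design. The classical lower bound hides one of $\nu$ disjointly supported perturbations in the noise, each carrying information of order $1+\log\nu$. We prove that this bound, optimized over $\nu$ and over the perturbations, is always attained up to a constant by a tensor spline (Theorems 1–3). For $p>d/2$ the design distribution need not be known (Theorem 4). For $w=1$ and every $p>0$, we compute the bound and attain it by weighted least squares with a data-dependent number of knots (Theorem 5). The unweighted estimator does not have this property (Example 3).

The main step is a deterministic inequality, Theorem 2. Its proof uses chaining with sets of doubly exponential size, as in Talagrand (2005), and the telescoping sum familiar from real interpolation [Bergh and Löfström (1976)]. Used directly, these lose a factor equal to the number of levels. Lemma 3 reduces the sum to boundedly many terms. It adapts an idea from work on Whitney's extension problem, namely that convex sets of Taylor polynomials change shape only boundedly often across scales [Fefferman (2005), Carruth et al. (2020)]. We also use the duality of Donoho (1994), truncation in the manner of Catoni (2012), weights that compensate for uneven sampling [Gröchenig (1992)], and the band matrix argument of Descloux (1972).

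The letters $M,M_1,c$ stand for positive constants, not necessarily the same from line to line. They depend only on $d$, $p$, the spline order $q$ and the bounds $L,\sigma$ below, and from Theorem 5 onward also on $K$. They do not depend on $n$, $w$, the confidence level or the design, except in Theorem 5(b) and the examples, where a particular design is fixed.

Section 2 defines the estimators and proves the theorems. Four auxiliary lemmas are collected in the appendix.

## 2. Statement of Results

Let $C=[0,1]^d$, $|x|=\max_r|x_r|$ and $V(x,\rho)=\{x'\in C:|x'-x|\le\rho\}$. The norm $\|\cdot\|_\infty$ is the supremum over all points of $C$, and supports are closed sets.

Write $p=k+\beta$, where $k\ge0$ is an integer and $0<\beta\le1$. For a multi-index $\alpha$ put $[\alpha]=\alpha_1+\cdots+\alpha_d$. The Hölder norm is
$$|||h|||=\max\Big\{\max_{[\alpha]\le k}\|D^\alpha h\|_\infty,\ \max_{[\alpha]=k}\sup_{x\ne x'}\frac{|D^\alpha h(x)-D^\alpha h(x')|}{|x-x'|^\beta}\Big\}.$$

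The pairs $(X_i,Y_i)$, $1\le i\le n$, are independent, with $X_i\in C$ and $E(Y_i\mid X_i)=f(X_i)$.

**Condition 1.** $|||f|||\le L$.

**Condition 2.** $\mathrm{Var}(Y_i\mid X_i)\le\sigma^2$ for all $i$.

The design enters through the measure $\mu(\cdot)=\sum_iP(X_i\in\cdot)$, of total mass $n$. Thus $\mu=nG$ for a random sample from $G$, and $\mu=\sum_i\delta_{x_i}$ for a fixed design. Put $\|h\|_\mu^2=\int h^2d\mu$. In the *normal model*, $Y_i$ given $X_i$ is $N(f(X_i),\sigma^2)$.

Let $K=\sum_{[\alpha]\le k}q_\alpha D^\alpha$ have constant coefficients and order $m$. Let $w$ be a bounded nonnegative function on $C$, not identically zero. Both $w$ and the design may depend on $n$.

Given $t\ge1$, call functions $\psi_1,\dots,\psi_\nu$ ($\nu\ge1$) *admissible* if their supports are pairwise disjoint and
$$|||\psi_i|||\le1,\qquad \|\psi_i\|_\mu^2\le t+\log\nu\qquad(1\le i\le\nu).$$
Define
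$$R_K(t)=R_K(t;\mu)=\sup\ \min_{i\le\nu}\|wK\psi_i\|_\infty, \tag{1}$$
where the supremum is over all admissible families, of all sizes. This number is finite, and it is homogeneous and continuous in $K$. It is positive for $K\ne0$, as one sees by taking a single small polynomial.

**Theorem 1.** *In the normal model, every estimator $F$ satisfies*
$$\sup_{|||f|||\le L}P\big[\|w(F-Kf)\|_\infty\ge cR_K(t)\big]\ge e^{-t}/3 .$$

**Proof.** Take an admissible family for which the minimum in (1) is at least $R_K(t)/2$. Put $f_0=0$ and $f_i=c_0\psi_i$, where $c_0=\min(L,\sigma/2)$. Let $\Lambda_i$ be the likelihood ratio of $f_i$ to $f_0$. Then
$$E_0\Lambda_i\Lambda_j=\prod_{l=1}^nE\exp\{f_i(X_l)f_j(X_l)/\sigma^2\}.$$
This equals 1 for $i\ne j$. For $i=j$ it is at most $\exp(2\|f_i\|_\mu^2/\sigma^2)\le\nu e^t$, because $e^x\le1+2x$ on $[0,1]$. Hence the average $\bar\Lambda$ of $\Lambda_1,\dots,\Lambda_\nu$ satisfies $E_0\bar\Lambda^2\le1+e^t$.

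Let $\delta=c_0R_K(t)/4$, and let $\pi$ be the largest probability, under $f_0,\dots,f_\nu$, that the error is at least $\delta$. The event $\Omega=\{\|wF\|_\infty\ge\delta\}$ has $P_0(\Omega)\le\pi$ and $P_i(\Omega)\ge1-\pi$ for $i\ge1$. By the Schwarz inequality,
$$(1-\pi)^2\le(E_0\bar\Lambda1_\Omega)^2\le(1+e^t)\pi .$$
Therefore $\pi\ge1/(3+e^t)\ge e^{-t}/3$. ∎

We next show that $R_K(t)$ also governs how well a smooth function is controlled by its behaviour at a few points. Let $\mathcal P$ be the space of polynomials of total degree at most $k$, and let $\kappa=\dim\mathcal P$. Let $J_xh\in\mathcal P$ be the Taylor polynomial of $h$ at $x$. For $u\ge1$ set
$$|||h|||_u=\max\{|||h|||,\ u^{-1/2}\|h\|_\mu\},\qquad |P|_{x,u}=\inf\{|||h|||_u:J_xh=P\}.$$
The second expression is a norm on $\mathcal P$, nonincreasing in $u$. Put $u_l=2^lt$, and let $l_*$ be the least $l\ge0$ with $u_l\ge n$.

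**Theorem 2.** *There are sets $Z_l\subset C$, $0\le l<l_*$, with $\#Z_l\le\kappa e^{2u_l}$, such that for every $K$ and every $h$ of finite Hölder norm,*
$$\|wKh\|_\infty\le MR_K(t)\max\Big\{|||h|||,\ \max_{l<l_*}\max_{z\in Z_l}|J_zh|_{z,u_l}\Big\}. \tag{2}$$
*The constant $M$ depends only on $d$ and $p$.*

**Proof.** *Reduction to one operator.* The set $\{K:R_K(t)\le1\}$ is a compact neighbourhood of zero in a space of dimension $\kappa$. Choose $K_1,\dots,K_\kappa$ in it with the largest absolute determinant. Then $R_{K_i}(t)=1$. By Cramer's rule, every member of the set is a combination of the $K_i$ with coefficients in $[-1,1]$. It is therefore enough to treat one $K$ with $R_K(t)=1$, using sets of size at most $e^{2u_l}$, and then take unions.

*Choice of the sets.* Consider balls $V(x,\rho)$ with $x\in C$ and $\rho\in\{1,\frac12,\frac14,\dots\}$. Call such a ball *$l$-weak* if it contains the support of a function $\psi$ with
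$$|||\psi|||_{u_l}\le1,\qquad w(x)|K\psi(x)|\ge2 .$$
If there are $\nu\ge1$ disjoint $l$-weak balls, then $t+\log\nu<u_l$, since otherwise $R_K(t)\ge2$. So there is no $0$-weak ball, and a disjoint family of $l$-weak balls has fewer than $e^{u_l}$ members.

The radii of weak balls are bounded below. Indeed, if $\rho\le1/4$, then $\psi$ vanishes near some point of $V(x,2\rho)$. Lemma 2(a) then gives $|D^\alpha\psi(x)|\le M\rho^\beta$ for $[\alpha]\le k$, while $w$ is bounded.

Select $(l+1)$-weak balls one at a time, always taking one of least radius among those disjoint from the earlier ones. The process stops after fewer than $e^{u_{l+1}}=e^{2u_l}$ steps. Let $Z_l$ be the set of selected centres. Every $(l+1)$-weak ball $V(x,\rho)$ meets a selected ball, and the first one that it meets has radius at most $\rho$. Hence
$$|x-z|\le2\rho\quad\text{for some }z\in Z_l. \tag{3}$$

*Two chains of norms.* Fix $x\in C$. Let $r_l$ be the least radius of an $l$-weak ball centred at $x$, with $r_l=2$ if there is none. Then $2=r_0\ge r_1\ge\cdots$. Define
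$$a_l(P)=|P|_{x,u_l},\qquad b_l(P)=\max_{[\alpha]\le k}r_l^{[\alpha]-p}|D^\alpha P(x)|.$$
The norms $a_l$ are nonincreasing in $l$ and the norms $b_l$ are nondecreasing. We claim that
$$w(x)|KP(x)|\le M\max\{a_l(P),b_l(P)\}\qquad(P\in\mathcal P,\ 0\le l\le l_*). \tag{4}$$

Suppose that the maximum is less than 1, and choose $h_1$ with $J_xh_1=P$ and $|||h_1|||_{u_l}\le1$. Lemma 2(b) provides $\psi$ supported in $V(x,r_l/2)$ with $J_x\psi=P$ and $|||\psi|||_{u_l}\le M_1$. This ball is not $l$-weak, so $w(x)|KP(x)|<2M_1$. Now (4) follows by homogeneity.

*Telescoping.* By homogeneity again, we may assume that the maximum in (2) is less than 1. Put $P=J_xh$. We construct polynomials $P_l$ such that
$$a_l(P_l)\le1\quad(0\le l\le l_*),\qquad b_{l+1}(P-P_l)\le M\quad(-1\le l<l_*). \tag{5}$$

- Take $P_{l_*}=P$. This is allowed because $\|h\|_\mu^2\le n\le u_{l_*}$.
- If $l<l_*$ and $r_{l+1}=2$, take $P_l=0$. Then $b_{l+1}(P)\le1$. In particular, $P_{-1}=0$.
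- Otherwise, (3) gives $z\in Z_l$ with $|x-z|\le2r_{l+1}$. Choose $h_1$ with $J_zh_1=J_zh$ and $|||h_1|||_{u_l}\le1$, and take $P_l=J_xh_1$. Since $J_z(h-h_1)=0$, Lemma 2(a) yields $b_{l+1}(P-P_l)\le M$.

Divide $\{0,\dots,l_*\}$ into at most $M$ intervals as in Lemma 3. For each interval $[i,j]$, (5) and monotonicity give
$$a_j(P_j-P_{i-1})\le2,\qquad b_i(P_j-P_{i-1})\le M .$$
By Lemma 3, $P_j-P_{i-1}$ is the sum of two polynomials, one bounded by $M$ in both $a_i$ and $b_i$, the other in both $a_j$ and $b_j$. Applying (4) at levels $i$ and $j$, we get $w(x)|K(P_j-P_{i-1})(x)|\le M$.

These differences add up to $P_{l_*}-P_{-1}=P$, and $KP(x)=Kh(x)$. Thus $w(x)|Kh(x)|\le M$ for every $x$. ∎

We now define the estimator. Fix an integer $q\ge k+2$. Let $\mathcal T_N$ be the tensor product of $d$ copies of the splines of order $q$ on $[0,1]$ with simple knots $1/N,\dots,(N-1)/N$. The knots divide $C$ into $N^d$ *cells*.

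We use the following standard properties of the tensor B-splines $B_j$ [Schumaker (1981)]. They are nonnegative and sum to one, and each is supported on at most $q$ consecutive cells in each direction. The $q^d$ of them that do not vanish on a cell $I$ form a basis for the polynomials of coordinate degree less than $q$ on $I$. Only finitely many such bases occur after rescaling. Hence, for $s=\sum\theta_jB_j$ and $[\alpha]\le k+1$,
$$c\max_{j:\,B_j|_I\ne0}|\theta_j|\le\sup_I|s|\le\max_{j:\,B_j|_I\ne0}|\theta_j|,\qquad \sup_I|D^\alpha (s|_I)|\le MN^{[\alpha]}\sup_I|s|. \tag{6}$$

Let $l<l_*$, $z\in Z_l$ and $u=u_l$. By Auerbach's lemma there are $\kappa$ linear functionals $\varphi$ on $\mathcal P$ such that
$$\max_\varphi|\varphi(P)|\le|P|_{z,u}\le\sum_\varphi|\varphi(P)|. \tag{7}$$
Each satisfies $|\varphi(J_zh)|\le|||h|||_u$. Regard $h$ as the pair $(h,h)$ in the product of the Hölder space and $L_2(\mu)$, and extend this functional by the Hahn–Banach theorem. We obtain $\zeta\in L_2(\mu)$ with
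$$\|\zeta\|_\mu^2\le1/u,\qquad\Big|\varphi(J_zh)-\int\zeta h\,d\mu\Big|\le|||h|||\quad\text{for all }h. \tag{8}$$

Let $\tau(x)=\max\{-1,\min(x,1)\}$, and attach to the triple $(l,z,\varphi)$ the statistic
$$U_{l,z,\varphi}=u^{-1}\sum_{i=1}^n\tau\big(u\,\zeta(X_i)Y_i\big).$$
Take any $N\ge n^{1/(2p)}$. The estimator $\hat f$ minimizes the convex function
$$\Psi(s)=\max\Big\{|||s|||,\ \max_{l,z,\varphi}|\varphi(J_zs)-U_{l,z,\varphi}|\Big\}$$
over $s\in\mathcal T_N$. Among the minimizers we take the one whose coefficient vector has least Euclidean norm. The estimator depends on $p,\mu,w$ and $t$, but not on $K$, $L$ or $\sigma$.

**Theorem 3.** *Suppose that Conditions 1 and 2 hold, and let $y\ge1$. With probability at least $1-e^{-yt}$,*
$$\|w(K\hat f-Kf)\|_\infty\le MyR_K(t)\quad\text{for all }K .$$
*Consequently, for every $n$, every design, every $w$ and every $K$,*
$$cR_K(1)\le\inf_F\sup E\|w(F-Kf)\|_\infty\le MR_K(1), \tag{9}$$
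*where the supremum is over all conditional distributions of the responses that satisfy Conditions 1 and 2.*

**Proof.** There are at most $\kappa^2e^{2u_l}$ triples at level $l$. Choose $A$, depending only on $\kappa$, so that
$$\sum_{l\ge0}2\kappa^2e^{2u_l}e^{-Ayu_l}\le e^{-yt}\qquad(y,t\ge1). \tag{10}$$
For a given triple, the variables $\xi_i=u\zeta(X_i)Y_i$ satisfy
$$\sum_iE\xi_i=u\int\zeta f\,d\mu,\qquad\sum_iE\xi_i^2\le(L^2+\sigma^2)u .$$
Apply Lemma 4 with $\lambda=Ayu$, and use (8) and (10). With probability at least $1-e^{-yt}$, all triples satisfy
$$|U_{l,z,\varphi}-\varphi(J_zf)|\le L+2(L^2+\sigma^2)+Ay. \tag{11}$$

Let $\Pi f\in\mathcal T_N$ be given by Lemma 1. Then $|||\Pi f|||\le M$ and $\|\Pi f-f\|_\mu\le Mn^{1/2}N^{-p}\le M$. Thus $|||\Pi f-f|||_u\le M$ for all $u\ge1$. On the event (11), it follows that $\Psi(\hat f)\le\Psi(\Pi f)\le My$.

For $h=\hat f-f$ we therefore have $|||h|||\le My$ and $|\varphi(J_zh)|\le My$ for all triples. The first assertion follows from (7) and Theorem 2. Taking $t=1$ and integrating over $y$ gives the upper bound in (9). Theorem 1 gives the lower bound. ∎

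For a fixed design, $\mu$ is known. For a random sample from an unknown $G$, we replace $\mu$ by its empirical version $\hat\mu=\sum_i\delta_{X_i}$. To make all choices measurable, round each $X_i$ to a point $X_i'$ of a finite grid so fine that $|h(X_i)-h(X_i')|\le n^{-1/2}|||h|||$ for all $h$. Let $\hat f_{\rm emp}$ be the above estimator computed from the pairs $(X_i',Y_i)$, with the design treated as fixed.

**Theorem 4.** *Suppose that Conditions 1 and 2 hold, that $p>d/2$, and that the $X_i$ have a common distribution $G$. For $y\ge1$, with probability at least $1-2e^{-yt}$,*
$$\|w(K\hat f_{\rm emp}-Kf)\|_\infty\le My^2R_K(t;nG)\quad\text{for all }K .$$
*In particular, the risk in (9) is attained up to a constant without knowledge of $G$.*

**Proof.** Condition on the design, and put $\hat\mu'=\sum\delta_{X_i'}$. Replacing $f(X_i')$ by $f(X_i)$ changes $\sum\zeta(X_i')f(X_i')$ by at most $L$, so the proof of Theorem 3 applies to $\hat\mu'$. Also $\|h\|_{\hat\mu}\le\|h\|_{\hat\mu'}+|||h|||$, whence $R_K(t;\hat\mu')\le2R_K(t;\hat\mu)$. It remains to show that, with probability at least $1-e^{-yt}$,
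$$R_K(t;\hat\mu)\le MyR_K(t;\mu)\quad\text{for all }K,\qquad\text{where }\mu=nG. \tag{12}$$

Take the sets $Z_l$, the norms $|\cdot|_{z,u}$ and the triples that belong to $\mu$. For each triple put $\bar\zeta=\zeta1\{|\zeta|\le1/u\}$. Since $\int|\zeta-\bar\zeta|d\mu\le u\|\zeta\|_\mu^2\le1$, (8) gives
$$|\varphi(J_zh)|\le(2+\Delta)|||h|||+\|\bar\zeta\|_{\hat\mu}\|h\|_{\hat\mu},\qquad\Delta=\sup_{|||h|||\le1}\Big|\int\bar\zeta h\,d(\hat\mu-\mu)\Big|. \tag{13}$$

We use two results from van der Vaart and Wellner (1996). By their Theorem 2.7.1, the unit Hölder ball has $\epsilon$-entropy at most $M\epsilon^{-d/p}$ in the uniform norm. As $p>d/2$, the class $\{\bar\zeta h:|||h|||\le1\}$, with envelope $|\bar\zeta|$, has uniform entropy integral at most $M$. Their Theorem 2.14.1 bounds the expected supremum of the normalized empirical process by a constant times this integral times the $L_2(G)$ norm of the envelope. Hence $E\Delta\le M\|\bar\zeta\|_\mu\le M$.

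Bousquet's (2002) inequality, for centred summands bounded by $b$ and with total variance at most $v$, states that
$$P\big[\Delta>E\Delta+\{2\lambda(v+2bE\Delta)\}^{1/2}+b\lambda/3\big]\le e^{-\lambda}.$$
Take $b=2/u$, $v=1/u$ and $\lambda=Ayu$. Then $\Delta\le My$ except with probability $e^{-Ayu}$.

The variables $u^2\bar\zeta(X_i)^2$ lie in $[0,1]$, and their means sum to at most $u$. Since $e^x\le1+2x$ on $[0,1]$, their sum exceeds $2u+Ayu$ with probability at most $e^{-Ayu}$. Outside this event, $\|\bar\zeta\|_{\hat\mu}^2\le My/u$. By (7), (10) and (13), with probability at least $1-e^{-yt}$,
$$|J_zh|_{z,u_l}\le My\max\{|||h|||,\ u_l^{-1/2}\|h\|_{\hat\mu}\}\quad\text{for all }h,\ l<l_*,\ z\in Z_l. \tag{14}$$

Assume (14), and let $\psi_1,\dots,\psi_\nu$ be admissible for $\hat\mu$. Call a level $l<l_*$ *low* if $(\kappa+2)u_l\le\log\nu$. The low levels contain fewer than $\nu$ points in all: if $l$ is the highest of them, the total is at most $2\kappa e^{2u_l}<e^{(\kappa+2)u_l}$. So the support of some $\psi_i$ avoids these points, and $J_z\psi_i=0$ at each of them.

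At every other level, $\|\psi_i\|_{\hat\mu}^2\le t+\log\nu\le(\kappa+3)u_l$, and (14) gives $|J_z\psi_i|_{z,u_l}\le My$. Theorem 2 now yields $\|wK\psi_i\|_\infty\le MyR_K(t;\mu)$. This proves (12). ∎

Finally we take $w=1$, the loss considered by Koo (1990). Write $a\approx b$ if $ca\le b\le Ma$. Let $\mathcal D_j$ be the partition of $C$ into dyadic cubes of side $2^{-j}$, and put
$$S_j(\mu)=\sum_{Q\in\mathcal D_j}\exp\{-2^{-2jp}\mu(Q)\}.$$
Clearly $S_{j+1}\ge2^dS_j$. Let $j(\mu)$ be the least $j\ge0$ with $S_j(\mu)\ge1/e$, and set $H=2^{-j(\mu)}$ and $\hat H=2^{-j(\hat\mu)}$.

By (6) we can fix an integer $j_0=j_0(d,q)$ with the following property. On each subcube of relative side $2^{-j_0}$ in a cell, a spline varies by at most half its supremum norm over the cell.

If $j(\hat\mu)\le j_0$, put $\tilde f=0$. Otherwise put $\ell=2\hat H$ and $N=2^{-j_0}/\ell$, and call the dyadic cubes of side $\ell$ *bins*. Their counts $n_Q=\hat\mu(Q)$ satisfy
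$$\sum_Q\exp(-n_Q\ell^{2p})<1/e, \tag{15}$$
so no bin is empty. Let $Y_i^*=\ell^{-p}\tau(\ell^pY_i)$, and let $\tilde f$ minimize
$$\sum_Q\frac1{n_Q}\sum_{X_i\in Q}\big(Y_i^*-s(X_i)\big)^2$$
over $s\in\mathcal T_N$. This estimator uses only $p$, $q$ and the data.

**Theorem 5.** *Suppose that Conditions 1 and 2 hold, with any $p>0$, and let $w=1$ and $K\neq0$.*

*(a) For every $n$ and every design,*
$$E\|K\tilde f-Kf\|_\infty\le MH^{p-m}\qquad\text{and}\qquad R_K(1)\approx H^{p-m}.$$
*Thus $K\tilde f$ is minimax up to a constant.*

*(b) Let $\mu=nG$ for a fixed $G$, let $g$ be the density of the absolutely continuous part of $G$, and put $\gamma=1/(2p+d)$. If $\operatorname{ess\,inf}g>0$, then $H^{p-m}\approx(n^{-1}\log n)^{(p-m)\gamma}$ as $n\to\infty$. Otherwise the ratio of the left side to the right side tends to infinity.*

**Proof.** (a) Condition on the design. If $j(\hat\mu)\le j_0$, the error is at most $M\hat H^{p-m}$ by Condition 1.

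Otherwise let $\mathbf A$ be the Gram matrix of the B-splines for the weighted sum of squares. Every bin has total weight one. For each spline $s$, every cell $I$ contains a bin on which $|s|\ge\frac12\sup_I|s|$. By (6),
$$\theta^T\mathbf A\theta\approx\sum_I\sup_I s^2\approx\sum_j\theta_j^2 .$$
So the eigenvalues of $\mathbf A$ lie in an interval $[c,M_1]$. In the series $\mathbf A^{-1}=M_1^{-1}\sum_{i\ge0}(\mathbf I-\mathbf A/M_1)^i$, the $i$-th power has spectral norm at most $(1-c/M_1)^i$ and at most $(2iq+1)^d$ nonzero entries in each row. Hence the absolute row sums of $\mathbf A^{-1}$ are at most $M$.

Let $y\ge1$. For a bin $Q$ and a B-spline $B_j$ that does not vanish on it, apply Lemma 4 with $\xi_i=\ell^pY_i$, $c_i=B_j(X_i)$ and $\lambda=yn_Q\ell^{2p}$. This gives
$$\Big|\frac1{n_Q}\sum_{X_i\in Q}B_j(X_i)\big(Y_i^*-f(X_i)\big)\Big|\le(2L^2+2\sigma^2+y)\ell^p$$
except with probability $2\exp(-yn_Q\ell^{2p})$. By (15), these probabilities sum to at most $2q^de^{-y}$.

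Each $B_j$ involves at most $M$ bins, and $\|f-\Pi f\|_\infty\le M\ell^p$. Outside the exceptional event, the normal equations therefore show that the coefficients of $\tilde f-\Pi f$ are at most $My\ell^p$ in absolute value. By (6) and Lemma 1, $\|K\tilde f-Kf\|_\infty\le My\ell^{p-m}$. Integrating over $y$, we find that the conditional risk is at most $M\hat H^{p-m}$.

Next we compare $\hat H$ with $H$. For $0\le v\le1$, independence gives $Ee^{-v\hat\mu(Q)}\le e^{-v\mu(Q)/2}$. Let $j=j(\mu)$, and let $i\le j-1$ satisfy $4^{ip}\ge2$. Comparing each cube of $\mathcal D_{j-1-i}$ with one of its subcubes in $\mathcal D_{j-1}$, we obtain
$$P[\hat H\ge2^{i+1}H]\le e\,ES_{j-1-i}(\hat\mu)\le e\,S_{j-1}(\mu)^{4^{ip}/2}\le\exp(1-4^{ip}/2).$$
For $i\ge j$ the probability is zero. Thus $E\hat H^{p-m}\le MH^{p-m}$, which proves the risk bound. By Theorem 1 it also proves $R_K(1)\le MH^{p-m}$.

For the reverse inequality, arrange the numbers $H^{2p}\mu(Q)$, $Q\in\mathcal D_j$, in increasing order. For some $\nu$, the $\nu$-th of them is at most $2+2\log\nu$. Otherwise we would have $S_j(\mu)\le e^{-2}\sum\nu^{-2}<1/e$.

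Choose $\alpha$ with $[\alpha]=m$ and $q_\alpha\ne0$. Let $\psi_0$ be smooth, supported in $(-\frac12,\frac12)^d$, and equal to $x^\alpha$ near the origin. On each of the first $\nu$ cubes, with centre $x_Q$, put
$$\psi_Q(x)=cH^p\psi_0((x-x_Q)/H).$$
For small $c$ these functions are admissible with $t=1$, and $K\psi_Q(x_Q)=c\,\alpha!\,q_\alpha H^{p-m}$. Hence $R_K(1)\ge cH^{p-m}$.

(b) If $g\ge c$ almost everywhere, then $S_j\le2^{jd}\exp(-cn2^{-j/\gamma})$. This is less than $1/e$ whenever $2^{-j}\ge M(n^{-1}\log n)^\gamma$. Hence $H\le M(n^{-1}\log n)^\gamma$.

Now let $\eta>\operatorname{ess\,inf}g$. The ratios $2^{jd}G(Q)$ converge to $g$ almost everywhere along dyadic cubes. So there is $c_\eta>0$ such that, for all large $j$, at least $c_\eta2^{jd}$ cubes of $\mathcal D_j$ have $G(Q)<\eta2^{-jd}$.

Let $2^{-j}$ be the largest dyadic number not exceeding $\{d\gamma\log n/(2\eta n)\}^\gamma$. Then $S_j\ge c_\eta2^{jd}n^{-d\gamma/2}\to\infty$, so eventually $H\ge2^{-j}$. Therefore
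$$\liminf_n\,H\,(n/\log n)^\gamma\ge\tfrac12\{d\gamma/(2\eta)\}^\gamma .$$
Both assertions follow. ∎

**Example 1 (A vanishing density).** Let $G$ have density proportional to $(\max_{r\le d_0}x_r)^b$, where $b>0$ and $1\le d_0\le d$. It vanishes on a face of codimension $d_0$. The dyadic cubes of side $\ell$ at distance $(i-1)\ell$ from this face number $\approx i^{d_0-1}\ell^{d_0-d}$, and each has $\mu(Q)\approx n\ell^{d+b}i^b$.

Put $v=n\ell^{2p+d+b}$. The sum $S_j$ is at least $\ell^{d_0-d}e^{-Mv}$, and for $v\ge1$ it is at most $M\ell^{d_0-d}e^{-cv}$. The optimal $L_\infty$ rate is therefore
$$(n^{-1}\log n)^{(p-m)/(2p+d+b)}\ \text{ if }d_0<d,\qquad n^{-(p-m)/(2p+d+b)}\ \text{ if }d_0=d .$$
The logarithm disappears when the zero is isolated.

**Example 2 (A bent curve).** For general $w$, the orders of the masses of balls do not determine the rate. Let $d=2$, and let $G$ be normalized length on
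$$([0,1]\times\{0\})\cup(\{0\}\times[0,n^{-1/3}]).$$
Let $w$ be the indicator of this curve and $K$ the identity. A ball of radius $\rho\le1$ centred on the curve has mass $\approx\rho$, just as on a straight segment, where the rate is $(n^{-1}\log n)^{p/(2p+1)}$. But the single function $\psi(x)=x_2$ is admissible. So $R_K(1)\ge n^{-1/3}$, however large $p$ is.

**Example 3 (Unweighted least squares).** Let $r=q-1>p$, and consider the normal model. We construct a density $g\ge\frac12$ for which the ordinary least squares spline, with $N=N_n\approx(n/\log n)^\gamma$, misses the optimal rate $N^{-p}$ by a power of $n$.

For a sequence $n_1<n_2<\cdots$ put $\eta_i=N_{n_i}^{-1-d/(4r)}$. Let $G$ give weight $\frac12$ to the uniform distribution on $C$ and weight $2^{-i-1}$ to the uniform distribution on $[0,\eta_i]^d$, $i\ge1$. Put $g_i=1+\sum_{j<i}\eta_j^{-d}$. Let $n_i$ grow so fast that the $\eta_i$ decrease, $2^{-i}n_i\to\infty$ and $2^ig_iN_{n_i}^{-d/2}\to0$. Outside $[0,\eta_i]^d$ the density is at most $g_i$.

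Take $n=n_i$ and $\eta=\eta_i$. Let $f(x)=c\eta^p\psi(x/\eta)$, where $\psi$ is smooth, equals $x_1^r$ on $[0,1]^d$, and vanishes for $|x|\ge2$. Condition 1 holds for small $c$.

Let $s_0$ be the spline that equals $c\eta^{p-r}x_1^r$ on the corner cell and has all other B-spline coefficients zero. Then $f-s_0$ vanishes on $[0,\eta]^d$ and outside $[0,q/N]^d$, and it is bounded by $M\eta^{p-r}N^{-r}$. So the least squares fit $\bar s$ to the noiseless values satisfies
$$\sum_l(f-\bar s)^2(X_l)\le\sum_l(f-s_0)^2(X_l)=O_{pr}(ng_iN^{-d/2}\eta^{2p})=o_{pr}(2^{-i}n\eta^{2p}).$$

About $2^{-i-1}n$ observations come from the uniform distribution on $[0,\eta]^d$, where $f-\bar s$ is a polynomial. The law of large numbers for the rescaled Gram matrix shows that $f-\bar s=o_{pr}(\eta^p)$ uniformly on that cube. Hence $|\partial_1^r\bar s(0)|\ge c\eta^{p-r}$ with probability tending to one. Markov's inequality on the corner cell, together with $\|f\|_\infty\le M\eta^p$, then gives
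$$\|\bar s-f\|_\infty\ge cN^{-r}\eta^{p-r}=cN^{-p}N^{d(r-p)/(4r)} .$$
By symmetry of the errors, the estimator itself has at least this error with conditional probability at least $\frac12$.

**Remark 1.** Theorem 5 extends Theorem 4(b) of Koo (1990) to all designs, all $p>0$ and all errors of bounded variance. It replaces the two-sided bound on the density by a condition that is necessary and sufficient for Stone's rate. The price is the reweighting and truncation, and Example 3 shows that Koo's estimator cannot be kept unchanged. The $L_2$ part of Koo's theorem is not considered here.

**Remark 2.** Theorems 1 and 3 also identify $R_K(t)$, up to constants, as the best error attainable with failure probability of order $e^{-t}$. When $w$ is the indicator of one point, only $\nu=1$ contributes to (1), and $R_K(t)$ reduces to the modulus of continuity of Donoho (1994).

**Remark 3.** The smoothness $p$ is taken as known throughout. For a random design with $p\le d/2$ and a general weight, our upper bound uses knowledge of $\mu$. We make no claim about the cost of finding the sets $Z_l$. The estimator $\tilde f$ requires only counts and one weighted regression.

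## Appendix

**Lemma 1.** *For each $N$ there is a linear map $\Pi$ into $\mathcal T_N$ such that $|||\Pi h|||\le M|||h|||$ and*
$$\|D^\alpha(h-\Pi h)\|_\infty\le MN^{[\alpha]-p}|||h|||\qquad([\alpha]\le k).$$

**Proof.** We use a standard quasi-interpolant. For each $B_j$ choose a cell in its support. Project $h$, in $L_2$ of that cell, onto the polynomials of coordinate degree less than $q$, and let $\theta_j$ be the coefficient of $B_j$ in the result. Put $\Pi h=\sum\theta_jB_j$. This map reproduces $\mathcal T_N$, and hence $\mathcal P$. By (6), on each cell $|\Pi h|$ is at most $M$ times the supremum of $|h|$ within distance $q/N$ of the cell.

Let $|||h|||\le1$. Applying this bound and (6) to $h-J_xh$, we get
$$|D^\alpha(\Pi h-J_xh)(x)|\le MN^{[\alpha]-p}\qquad([\alpha]\le k+1)$$
for $x$ interior to a cell. By continuity this proves the approximation bound. It also shows that the derivatives of $\Pi h$ of order $k$ have Lipschitz constant at most $MN^{1-\beta}$, which gives the Hölder bound for $|x-x'|\le1/N$. For $|x-x'|>1/N$, use the approximation bound with $[\alpha]=k$. ∎

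**Lemma 2.** *Let $0<\rho\le1$, $|||h|||\le1$, and $|D^\alpha h(x)|\le(2\rho)^{p-[\alpha]}$ for $[\alpha]\le k$.*

*(a) On $V(x,2\rho)$ we have $|D^\alpha h|\le M\rho^{p-[\alpha]}$ for $[\alpha]\le k$.*

*(b) There is $\psi$ supported in $V(x,\rho)$ with $\psi=h$ near $x$, $|\psi|\le|h|$ and $|||\psi|||\le M$.*

**Proof.** Part (a) is Taylor's theorem for $D^\alpha h$.

For (b), take a smooth $\chi_0$ with values in $[0,1]$, supported in $(-1,1)^d$ and equal to 1 near the origin. Put $\chi=\chi_0((\cdot-x)/\rho)$ and $\psi=\chi h$. On $V(x,\rho)$, the supremum and the $\beta$-Hölder seminorm of $D^\alpha h$ are at most $M\rho^{p-[\alpha]}$ and $M\rho^{k-[\alpha]}$. Those of $D^\alpha\chi$ are at most $M\rho^{-[\alpha]}$ and $M\rho^{-[\alpha]-\beta}$.

Leibniz's rule now bounds the Hölder norm of $\psi$ on $V(x,\rho)$ by $M$. The bound extends to $C$, because a segment leaving $V(x,\rho)$ does so at a point near which $\psi$ vanishes. ∎

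**Lemma 3.** *Let $a_0\ge\cdots\ge a_{l_*}$ and $b_0\le\cdots\le b_{l_*}$ be norms on a space of dimension $\kappa$. Then $\{0,\dots,l_*\}$ can be divided into at most $(\kappa+1)^2$ intervals with the following property. If $[i,j]$ is one of them, every vector $v$ can be written as $v'+v''$ with*
$$\max\{a_i(v'),\,b_i(v'),\,a_j(v''),\,b_j(v'')\}\le2(2\kappa)^{\kappa+1}\max\{a_j(v),\,b_i(v)\}.$$

**Proof.** For $\theta>0$, let $d_l(\theta)$ be the largest dimension of a subspace on which $b_l\ge\theta a_l$. It is nondecreasing in $l$ and nonincreasing in $\theta$. We first show that
$$b_l\le\kappa\theta a_l\quad\text{on some subspace of dimension }\kappa-d_l(\theta). \tag{16}$$

By John's ellipsoid theorem there are Euclidean norms $a',b'$ with $a_l\le a'\le\kappa^{1/2}a_l$ and $\kappa^{-1/2}b_l\le b'\le b_l$. Take a basis orthogonal for both. On the span of the basis vectors with $b'\ge\theta a'$ we have $b_l\ge\theta a_l$, so there are at most $d_l(\theta)$ of them. On the span of the others, $b_l\le\kappa^{1/2}b'\le\kappa^{1/2}\theta a'\le\kappa\theta a_l$. This proves (16).

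Consider the $\kappa+2$ integers $d_l((2\kappa)^s)$, $0\le s\le\kappa+1$. Each lies in $\{0,\dots,\kappa\}$ and is nondecreasing in $l$. So the list changes at most $\kappa(\kappa+2)$ times as $l$ increases. Take the intervals on which it is constant.

On such an interval $[i,j]$, two consecutive entries of the list are equal. Hence $d_i(2\kappa\theta)=d_j(\theta)$ for some $\theta$ with $1\le\theta\le(2\kappa)^\kappa$. By the definition of $d_i$ and by (16), there are subspaces $W'$ and $W''$, with dimensions adding to $\kappa$, such that
$$2\kappa\theta a_i\le b_i\ \text{ on }W',\qquad b_j\le\kappa\theta a_j\ \text{ on }W''.$$
Since $a_j\le a_i$ and $b_i\le b_j$, these subspaces meet only at zero.

Write $v=v'+v''$ with $v'\in W'$ and $v''\in W''$, and suppose that $a_j(v)\le1$ and $b_i(v)\le1$. Then
$$b_i(v')\le1+b_j(v'')\le1+\kappa\theta a_j(v'')\le1+\kappa\theta\{1+a_i(v')\}\le1+\kappa\theta+\tfrac12b_i(v').$$
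It follows in turn that $b_i(v')\le4\kappa\theta$, $a_i(v')\le2$, $a_j(v'')\le3$ and $b_j(v'')\le3\kappa\theta$. ∎

**Lemma 4.** *Let $\xi_i$ be independent with finite second moments, and let $c_i\in[0,1]$ be constants. For $\lambda>0$,*
$$P\Big[\Big|\sum_ic_i\{\tau(\xi_i)-E\xi_i\}\Big|>2\sum_iE\xi_i^2+\lambda\Big]\le2e^{-\lambda}.$$

**Proof.** We have $|\tau(x)|\le\min(1,|x|)$ and $|\tau(x)-x|\le x^2$. Also $e^x\le1+x+x^2$ for $|x|\le1$. Hence
$$E\exp\{\pm c_i\tau(\xi_i)\}\le\exp\{\pm c_iE\xi_i+2E\xi_i^2\}.$$
Multiply over $i$ and apply Markov's inequality. ∎

## References

1. Belloni, A., Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Some New Asymptotic Theory for Least Squares Series: Pointwise and Uniform Results. *J. Econometrics*, Vol. 186, 345-366.
2. Bergh, J. and Löfström, J. (1976). *Interpolation Spaces: An Introduction*. Springer, Berlin.
3. Bousquet, O. (2002). A Bennett Concentration Inequality and Its Application to Suprema of Empirical Processes. *C. R. Math. Acad. Sci. Paris*, Vol. 334, 495-500.
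4. Carruth, J., Frei-Pearson, A., Israel, A. and Klartag, B. (2020). A Coordinate-free Proof of the Finiteness Principle for Whitney's Extension Problem. *Rev. Mat. Iberoam.*, Vol. 36, 1917-1956.
5. Catoni, O. (2012). Challenging the Empirical Mean and Empirical Variance: A Deviation Study. *Ann. Inst. H. Poincaré Probab. Statist.*, Vol. 48, 1148-1185.
6. Chen, X. and Christensen, T.M. (2015). Optimal Uniform Convergence Rates and Asymptotic Normality for Series Estimators under Weak Dependence and Weak Conditions. *J. Econometrics*, Vol. 188, 447-465.
7. Descloux, J. (1972). On Finite Element Matrices. *SIAM J. Numer. Anal.*, Vol. 9, 260-265.
8. Donoho, D.L. (1994). Statistical Estimation and Optimal Recovery. *Ann. Statist.*, Vol. 22, 238-270.
9. Fefferman, C. (2005). A Sharp Form of Whitney's Extension Theorem. *Ann. of Math.*, Vol. 161, 509-577.
10. Gaïffas, S. (2009). Uniform Estimation of a Signal Based on Inhomogeneous Data. *Statist. Sinica*, Vol. 19, 427-447.
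11. Gröchenig, K. (1992). Reconstruction Algorithms in Irregular Sampling. *Math. Comp.*, Vol. 59, 181-194.
12. Huang, J.Z. (2003). Local Asymptotics for Polynomial Spline Regression. *Ann. Statist.*, Vol. 31, 1600-1635.
13. Koo, J.Y. (1990). Optimal Rates of Convergence for Tensor Spline Regression Estimators. *J. Korean Statist. Soc.*, Vol. 19, No. 2.
14. Peng, J. (2026). Sup-norm Convergence Rates of Nonparametric Least Squares Estimators via Local Perturbations. arXiv:2612.09358.
15. Schmidt-Hieber, J. and Zamolodtchikov, P. (2024). Local Convergence Rates of the Nonparametric Least Squares Estimator with Applications to Transfer Learning. *Bernoulli*, Vol. 30, 1845-1877.
16. Schumaker, L.L. (1981). *Spline Functions: Basic Theory*. Wiley, New York.
17. Stone, C.J. (1982). Optimal Global Rates of Convergence for Nonparametric Regression. *Ann. Statist.*, Vol. 10, 1040-1053.
18. Talagrand, M. (2005). *The Generic Chaining*. Springer, Berlin.
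19. van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
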